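\documentclass{llncs}
\usepackage{amsmath}
\usepackage{times}
\usepackage{clrscode}

\newcommand{\Out}{\mathit{out}}
\newcommand{\In}{\mathit{in}}

\title{Propagating MDD Constraints with Long Edges by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
  A Multi-Valued Decision Diagram (MDD) can serve as a generic global
  constraint. Tiedemann, Andersen and Pagh showed that generalized arc
  consistency on an ordered MDD $(V,E)$, whose edges may skip
  variables, can be maintained in time $O(|E|+n^2\lg\lg n+n^2d_{max})$
  along any root-to-leaf path of the search tree, for $n$ variables
  with at most $d_{max}$ values each. We give a simpler proof, in which
  two counters per layer replace their interval sets and van Emde Boas
  queues. On a word RAM it yields time $O(|E|+n^2d_{max})$ and space
  linear in the size of the diagram and the domains. One more counter
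  per layer detects domain entailment. We also give a short,
  self-contained proof of their second result: after linear-time
  set-up, the diagram can be kept fully reduced in additional expected
  time $O(|E|\lg|V|)$ per path, plus constant time per removed value.
\end{abstract}

\section{Introduction}
A constraint solver alternates between branching and propagation. The
strongest propagation that a single constraint can offer is
\emph{Generalized Arc Consistency} (GAC), which discards every value
that occurs in none of its solutions. When the constraint is compiled
into a Multi-Valued Decision Diagram (MDD), one scan of the diagram
achieves GAC. Diagrams are large, however, and one would like to pay for
one scan per root-to-leaf path of the search tree, not one per call.

Tiedemann, Andersen and Pagh \cite{TAP} achieved this for diagrams with
\emph{long edges}, which skip variables. Their main result
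\cite[Lemma~2]{TAP} maintains GAC in time
$O(|E|+n^2\lg\lg n+n^2d_{max})$ per path, with data structures of linear
size. They also keep the diagram reduced in expected time
$O(|E|\lg|V|)$ \cite[Lemma~3 and Section~5.2]{TAP}, and use the
reduction to detect domain entailment.

Our purpose is to prove these results more simply. The main observation
is that one need not know \emph{which} intervals of layers are skipped.
The number of edges that skip layer $k$ is the number that start before
it, minus the number that end at or before it.

Section~\ref{sec:search} fixes the search model, and
Section~\ref{sec:support} proves the standard facts about deleting
edges. Section~\ref{sec:long} proves the main result, without the
$n^2\lg\lg n$ term (Theorem~\ref{thm:gac}). Section~\ref{sec:reduce}
treats reduction (Theorem~\ref{thm:reduce}) and entailment. We do not
treat the extensions to AOMDDs and Case DAGs outlined in \cite{TAP}.

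\subsection{Related Work}
Propagation by deleting edges and keeping support lists is due to Pesant
\cite{Pesant} and is the starting point of \cite{TAP}. Nothing in
Section~\ref{sec:support} is new. Later MDD propagators include those of
Cheng and Yap \cite{CY}, Gange, Stuckey and Szymanek \cite{GSS}, and
Perez and R\'egin \cite{PR}. The last of these also uses support lists,
on diagrams whose edges join consecutive layers. Expanding long edges to
reach that form does not give the result of \cite{TAP}, since it can
multiply the size by $\Omega(n)$; see \cite[Proposition~7.1]{SVBA}. The
only proofs of that result known to us are in \cite{TAP} and the report
\cite{REPORT}.

Our tools are also known. The subtraction above is the folklore
difference array, which Shih, Van den Broeck, Beame and Amarilli
\cite[Section~6]{SVBA} use for skipped variables in a static computation
of marginals. Nightingale, Gent, Jefferson and Miguel \cite{NGJM} use
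counters to detect that a variable is omitted by some short support, and
record the values that lack explicit support. Our reduction follows the
congruence closure algorithm of Downey, Sethi and Tarjan \cite{DST}, and
uses a linear hash function in the style of Carter and Wegman \cite{CW}.
Updatable hash values, dirty nodes and small-into-large merging all
appear in \cite{TAP}. The proofs differ from those of
\cite{TAP,REPORT} in three ways.

\begin{itemize}
\item Long edges are handled there by a set of distinct intervals, a
  multiplicity for each interval, a van Emde Boas queue for each layer,
  and a union of intervals in every step. We use two counters per layer
  and a running sum. The counters remain easy to update when reduction
  makes edges longer.
\item Reduction is done there bottom-up, with extended hash signatures
  analysed in \cite{REPORT} and a second hash table for full reduction.
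  We process nodes in any order and use one ordinary hash table. We also
  merge by a weight that never decreases, in place of the in-degree.
  In-degrees can fall between merges and can exceed $|V|$, so the
  doubling argument does not apply to them directly.
\item Entailment is derived there from reduction. We obtain it from a
  count, with no reduction and no randomness.
\end{itemize}

\subsection{Notation}
The variable $x_i$, $1\le i\le n$, has initial domain $\{1,\dots,d_i\}$
with $d_i\ge1$, and current domain $D_i$. Let $d_{max}=\max_i d_i$ and
$N=\sum_i d_i\le nd_{max}$. An \emph{assignment} gives every variable a
value from its current domain.

\begin{definition}[MDD]
  An MDD is a directed multigraph in which each node $u$ has a layer
  $l(u)\in\{1,\dots,n+1\}$. The first nonempty layer holds only the
  \emph{root}, and layer $n+1$ holds only the \emph{terminal}. An edge
  $e$ goes from a layer $s(e)$ to a layer $d(e)>s(e)$ and has a label
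  $v(e)\in D_{s(e)}$. Each node other than the terminal has at least one
  outgoing edge, and its outgoing edges have distinct labels. The edge
  $e$ \emph{skips} layer $k$ if $s(e)<k<d(e)$, and is \emph{long} if it
  skips some layer.
\end{definition}

We add a node \emph{source} in layer $0$, with one edge to the root,
labelled by the only value of a dummy variable $x_0$. Nodes in layers
$1,\dots,n$ are \emph{inner}. We write $P_u$ and $C_u$ for the current
incoming and outgoing edges of $u$. In all bounds, $|V|$ and $|E|$ are
the initial sizes, source included, so $2\le|V|\le|E|+1$.

\begin{definition}[Solution]
  The \emph{walk} of an assignment starts at the source and leaves each
  node $u$ by the edge labelled with the value of $x_{l(u)}$. It gets
  stuck if there is no such edge. The assignment is a \emph{solution} if
  its walk reaches the terminal. A value $v\in D_k$ has \emph{support}
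  if $x_k=v$ in some solution. The constraint is \emph{GAC} if all
  values have support, and \emph{domain entailed} if all assignments are
  solutions.
\end{definition}

\begin{definition}[Reduced MDD]
  Two distinct inner nodes are \emph{twins} if they lie in the same
  layer and have the same (label, child) pairs. An inner node $u$ is
  \emph{uniform} if all its outgoing edges lead to one child, and
  \emph{trivial} if moreover $|C_u|=|D_{l(u)}|$. An MDD is
  \emph{uniqueness reduced} if it has no twins, and \emph{fully reduced}
  (for the current domains) if it also has no trivial node.
\end{definition}

\section{Using an MDD during search}\label{sec:search}
We use the model of \cite{TAP}. A \emph{step} is a call
$\proc{Remove}(R)$, where $R$ is a set of pairs $(x_i,v)$ with
$v\in D_i$ that have been excluded by branching or by other constraints.
The call must remove these values and restore GAC, or fail if no solution
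is left. The first step has $R=\emptyset$, and each later step removes at
least one value. Hence a root-to-leaf path of the search tree, or
\emph{branch}, has $t\le N+1$ steps.

Changes to the data structures are logged on an undo stack, so
backtracking costs no more than the work it undoes. Time and space are
measured on a word RAM. Lists are doubly linked and store their lengths,
and every object points to its list entries.

\section{Finding the values that have support}\label{sec:support}
Call the diagram \emph{trim} if all domains are nonempty, all labels
belong to the current domains, every node but the source has an incoming
edge, and every node but the terminal has an outgoing edge. In a trim
diagram any edge extends, forwards and backwards, to a path from source
to terminal. Any such path is the walk of a solution: read off its
labels, and give the skipped variables arbitrary values from their
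domains.

\subsection{Trimming the diagram}
Besides $P_u$ and $C_u$ we keep the list $s_{k,v}$ of edges that leave
layer $k$ with label $v$, and the list
\[
  Z_k=\{v\in D_k \mid s_{k,v}=\emptyset\}.
\]
These are built in time $O(|E|+N)$, and updated in constant time when an
edge is deleted or a value is removed. Lines 1--3 of
Figure~\ref{fig:remove} trim the diagram. The nodes due for deletion in
line~2 are kept in a work list. It is filled at initialization and
whenever lines 1--2 empty the list $P_u$ or $C_u$ of an inner node.

\begin{figure}[t]
\begin{codebox}
\Procname{$\proc{Remove}(R)$}
\li \For each $(x_i,v)\in R$: remove $v$ from $D_i$ and delete the edges of $s_{i,v}$
\li \While an inner node $u$ has $P_u=\emptyset$ or $C_u=\emptyset$: delete $u$ and its edges
\li \If the source has no edge, or line 1 emptied a domain: fail
\li $\sigma\gets 0$
\li \For $k\gets 1$ \To $n$
\li \Do $\sigma\gets\sigma+\Out_{k-1}-\In_k$
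\li \If $\sigma=0$: remove the values of $Z_k$ from $D_k$
\End
\end{codebox}
\caption{The complete GAC algorithm. Deleting an edge $e$ updates the
  lists and decrements the counters $\Out_{s(e)}$ and $\In_{d(e)}$ of
  Section~\ref{sec:long}.}
\label{fig:remove}
\end{figure}

\begin{lemma}\label{lem:trim}
  Lines 1--3 fail if no solution avoids $R$. Otherwise they leave a trim
  diagram whose solutions are the previous solutions that avoid $R$.
  They take time $O(|E|+N)$ over a branch.
\end{lemma}
\begin{proof}
  A deleted edge has an excluded label or lies on no path from source to
  terminal, so no solution avoiding $R$ uses it. If line~3 fails, there
  is no solution. If it does not, the diagram is trim and therefore has
  a solution. Each edge, node and value is removed at most once on a
  branch, at constant cost. \qed
\end{proof}

\subsection{Support in a trim diagram}
Once the diagram is trim, support can be read off layer by layer.

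\begin{lemma}\label{lem:support}
  In a trim diagram, $v\in D_k$ lacks support if and only if $v\in Z_k$
  and no edge skips layer $k$.
\end{lemma}
\begin{proof}
  The walk of a solution with $x_k=v$ uses an edge that belongs to
  $s_{k,v}$ or skips layer $k$. Conversely, either kind of edge extends
  to a path from source to terminal, and this path is the walk of a
  solution with $x_k=v$. \qed
\end{proof}

\section{Counting long edges}\label{sec:long}
It remains to recognize the layers that no edge skips. Let $\Out_j$ and
$\In_j$ count the current edges that leave and enter layer $j$. An edge
with $d(e)\le k$ also has $s(e)<k$, and the other edges with $s(e)<k$ are
exactly those that skip layer $k$. Thus the number of edges that skip
layer $k$ is
\begin{equation}\label{eq:count}
  \sigma_k=\sum_{j<k}\Out_j-\sum_{j\le k}\In_j .
\end{equation}
Lines 4--7 of Figure~\ref{fig:remove} compute these numbers in one sweep.

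\subsection{Complexity}
\begin{theorem}\label{thm:gac}
  On any MDD, with or without long edges, \proc{Remove} maintains GAC.
  Over a branch with $t$ steps it takes deterministic time
  $O(|E|+N+tn)$, including initialization, which is
  $O(|E|+n^2d_{max})$. It uses space $O(|E|+N)$, including the undo
  stack.
\end{theorem}
\begin{proof}
  By Lemma~\ref{lem:trim}, the step either fails correctly or reaches
  line~4 with a trim diagram. By (\ref{eq:count}) and
  Lemma~\ref{lem:support}, line~7 removes exactly the values without
  support. No solution is lost, so all other values keep their support.
  The removed values label no edges, so the diagram stays trim.

  Lines 1--3 cost $O(|E|+N)$ in total, counter updates included. The
  sweep costs $O(n)$ per step and $O(1)$ per removed value, and
  $t\le N+1\le nd_{max}+1$. The lists and counters occupy $O(|E|+N)$
  words. As $\sigma$ is a local variable, the undo stack receives only
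  $O(1)$ entries for each step and each removed edge, node or value.
  \qed
\end{proof}

\subsection{Avoiding the sweep}\label{sec:nosweep}
This completes the proof of the main result. A second bound,
$O(|E|+n^2\lg n+nd_{max})$, is mentioned in \cite{TAP} and rests on a
dynamic data structure for unions of intervals. Counters improve on that
bound too, if we group the intervals as in an interval tree \cite{Edel}.
The later proofs do not depend on this variant.

\begin{lemma}\label{lem:nosweep}
  GAC can be maintained in deterministic time $O(|E|+N+n\lg n)$ over a
  branch, in space $O(|E|+N)$ apart from the undo stack.
\end{lemma}
\begin{proof}
  For a long edge $e$, let $r$ be the highest bit in which $s(e)$ and
  $d(e)-1$ differ; a table of size $O(n)$ gives $r$ from their exclusive
  or. Then $e$ skips no multiple of $2^{r+1}$ and exactly one odd
  multiple of $2^r$, which we call its \emph{centre}. Let $J_m$ be the
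  set of layers skipped by the remaining edges with centre $m$. It is
  empty or an interval containing $m$, it only shrinks, and it lies
  strictly between $m-2^r$ and $m+2^r$. For fixed $r$ these ranges are
  disjoint, so $\sum_m|J_m|\le n(1+\lg n)$.

  Bucket sort the long edges once, and keep those of each centre in two
  lists, ordered by $s(e)$ and by $d(e)$. The ends of $J_m$ are then
  available in constant time after each deletion. Keep counters
  $c_k=|\{m\mid k\in J_m\}|$, and decrement $c_k$ when $k$ leaves some
  $J_m$. Setting up and decrementing the counters costs
  $O(n+n\lg n)$ in total, and $c_k=0$ exactly when $\sigma_k=0$. After
  the first step, the test of line~7 is needed only for layers where
  $c_k$ has just reached zero or $Z_k$ has just grown. \qed
\end{proof}

\section{Keeping the diagram reduced}\label{sec:reduce}
We now follow every successful call of \proc{Remove} by a call of a
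procedure \proc{Reduce}. Later steps work on the reduced diagram.

\subsection{Replacing nodes}
Both reduction rules use one operation. Suppose that $q$ is a twin of
$u$, or that $u$ is trivial and $q$ is its child. Then
$\proc{Replace}(u,q)$ deletes the edges of $C_u$, makes the edges of
$P_u$ enter $q$, and discards $u$. A walk from $u$ has the same outcome
as the walk from $q$, so the solutions are unchanged and GAC persists.
The result is trim, because each child of $u$ still has an incoming edge:
from $q$ in the first case, and from a parent of $u$ in the second. Apart
from the edge deletions, the edge counters change only by a transfer of
$|P_u|$ from $\In_{l(u)}$ to $\In_{l(q)}$. No edge is created, so the
time analysis of \proc{Remove} is unaffected.

To redirect edges cheaply, let each node $u$ own a \emph{port}. The port
holds the list $P_u$, a pointer to its owner, a unique identifier in
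$\{1,\dots,|V|\}$, and a weight, initially $1$. An edge refers to its end
node only through that node's port. $\proc{Replace}(u,q)$ \emph{moves}
the edges of the lighter of the two ports into the other, breaking ties
in a fixed way. It adds the weights, discards the emptied port, and makes
$q$ the owner of the surviving one.

A move at least doubles the weight of the edge's port. Weights never
decrease and never exceed $|V|$. Hence the number of \emph{edge events},
that is, moves and deletions, on a branch is at most
\begin{equation}\label{eq:events}
  |E|\,(1+\lg|V|).
\end{equation}

\subsection{Finding the nodes to replace}
Choose a prime $p$ with $|E|+1<p\le 2|E|+2$. It exists by Bertrand's
postulate, and the sieve of \cite{GM} lists the primes up to any bound
$M$ in time $O(M)$. Draw $N$ independent uniform residues $a_{k,v}$
modulo $p$, which are not shown to the solver. For an inner node $u$ put
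\[
  h(u)=\Bigl(\sum_{e\in C_u}a_{l(u),v(e)}\cdot\mathit{id}(e)\Bigr)\bmod p,
\]
where $\mathit{id}(e)$ is the identifier of the port of $e$. Identifiers
are distinct and nonzero modulo $p$. So if distinct inner nodes $u,q$ of
a trim diagram are not twins, then $h(u)-h(q)$ is a nonzero linear form
in the $a_{k,v}$, and
\begin{equation}\label{eq:collide}
  \Pr[h(u)=h(q)]=1/p .
\end{equation}

Each list $C_u$ is bucket sorted by label at initialization, all lists
together, and stays sorted. With $u$ we store $h(u)$ and the number of
consecutive pairs in $C_u$ whose ports differ. This number is zero
exactly when $u$ is uniform. An edge event updates both quantities in
constant time.

Every inner node is either \emph{dirty} or \emph{filed}. Dirty nodes wait
in a work list, served in any deterministic order. A filed node $u$ lies
in bucket $h(u)$ of a table of $p$ lists and, if it is uniform, also in a
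list $B[l(u),|C_u|]$. There are $N$ such lists. All inner nodes start
dirty. A filed node leaves its lists and becomes dirty whenever one of
its outgoing edges is moved or deleted. A deleted node leaves all lists.
The procedure is shown in Figure~\ref{fig:reduce}.

\begin{figure}[t]
\begin{codebox}
\Procname{$\proc{Reduce}()$}
\li \For each $k$ such that $D_k$ shrank in this step: make the nodes of $B[k,|D_k|]$ dirty
\li \While there is a dirty node $u$
\li \Do \If $u$ is trivial, with child $q$: $\proc{Replace}(u,q)$
\li \kw{else if} bucket $h(u)$ contains a twin $q$ of $u$: $\proc{Replace}(u,q)$
\li \kw{else} file $u$
\End
\end{codebox}
\caption{Restoring full reduction after a successful step.}
\label{fig:reduce}
\end{figure}

\subsection{Complexity of reduction}
\begin{theorem}\label{thm:reduce}
  \proc{Reduce} leaves the diagram fully reduced for the current domains
  after every successful step. After $O(|E|+N)$ set-up time, it takes
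  expected time $O(|E|\lg|V|)$ over a branch, plus $O(1)$ per removed
  value. It uses space $O(|E|+N)$ apart from the undo stack.
\end{theorem}
\begin{proof}
  Whenever line~2 is reached, no filed node is trivial and no two filed
  nodes are twins. Indeed, both conditions are checked when a node is
  filed, and its (label, port) pairs do not change while it stays filed.
  It can then become trivial only through a change of its domain, which
  line~1 catches. So the diagram is fully reduced once no node is dirty.

  A node made dirty by line~1 is trivial and remains so until it is
  replaced in the same call. This happens at most once per node.
  Otherwise nodes become dirty only initially or through edge events. By
  (\ref{eq:events}), the loop therefore runs at most
  $2|V|+|E|(1+\lg|V|)$ times on a branch. Except for the comparisons in
  line~4, the work is constant per iteration, edge event and removed
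  value.

  Comparing $u$ with $q$ takes time $O(|C_q|)$, by checking their layers
  and scanning their sorted lists. A successful comparison has
  $|C_q|=|C_u|$ and is charged to the deletion of $C_u$. For the
  unsuccessful ones, note that $u$ has at most one filed twin, which is
  always found. So the search, the successive diagrams and the sets of
  filed nodes do not depend on the residues $a_{k,v}$. We may thus apply
  (\ref{eq:collide}) to each execution of line~4, whose unsuccessful
  comparisons have expected cost
  \[
    \sum_{q\ \mathrm{filed}}\frac{O(|C_q|)}{p}=O(|E|/p)=O(1).
  \]
  Finally, the ports, residues, buckets and lists take $O(|E|+N)$ space
  and set-up time. \qed
\end{proof}

If only uniqueness reduction is wanted, omit lines 1 and~3; the cost per
removed value then disappears. The variant of Lemma~\ref{lem:nosweep}
requires that edges never get longer. To combine it with full reduction,
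run it on an unreduced copy of the diagram, and remove the values it
reports in place of lines 4--7 of \proc{Remove}.

\subsection{Detecting domain entailment}
Entailment needs no reduction. Let $w_k$ count the current nodes of layer
$k$, and put
\[
  \Gamma=\sum_{k=1}^{n}\bigl(w_k|D_k|-\Out_k\bigr)
        =\sum_{u\ \mathrm{inner}}\bigl(|D_{l(u)}|-|C_u|\bigr).
\]
Removing an edge, node or value changes one term of the first sum, so
maintaining $\Gamma$ affects none of our bounds.

\begin{lemma}\label{lem:entail}
  A trim diagram is domain entailed if and only if $\Gamma=0$.
\end{lemma}
\begin{proof}
  The terms of the second sum are nonnegative. If $\Gamma=0$, every
  inner node has an edge for every current value, and no walk gets
  stuck. Otherwise some inner node $u$ has no edge for some
  $v\in D_{l(u)}$. Take a solution whose walk visits $u$, and change
  $x_{l(u)}$ to $v$. The new walk gets stuck at $u$. \qed
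\end{proof}

The test proposed in \cite[Section~5.3]{TAP} for uniqueness reduced
diagrams, that every layer has at most one node, is not sufficient when
there are long edges. The reduced diagram of the Boolean constraint
$x_1\lor x_2$ passes it and is GAC, but is not entailed.
Lemma~\ref{lem:entail} covers this case.

\section{Conclusion}
Two counters per layer extend support-list propagation to MDDs with long
edges. This gives the amortized GAC bound of Tiedemann, Andersen and Pagh
in linear space, without priority queues and without the $n^2\lg\lg n$
term. A third counter per layer detects domain entailment. Since the
counters do not record which edge skips which layers, they also combine
directly with dynamic reduction, for which one replacement operation and
one hash table suffice.

\begin{thebibliography}{99}

\bibitem{CW}
Carter, J.L., Wegman, M.N.: Universal classes of hash functions.
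J. Comput. Syst. Sci. \textbf{18} (1979) 143--154

\bibitem{CY}
Cheng, K.C.K., Yap, R.H.C.: An MDD-based generalized arc consistency
algorithm for positive and negative table constraints and some global
constraints. Constraints \textbf{15} (2010) 265--304

\bibitem{DST}
Downey, P.J., Sethi, R., Tarjan, R.E.: Variations on the common
subexpression problem. J. ACM \textbf{27} (1980) 758--771

\bibitem{Edel}
Edelsbrunner, H.: A new approach to rectangle intersections, Part~I.
Int. J. Comput. Math. \textbf{13} (1983) 209--219

\bibitem{GSS}
Gange, G., Stuckey, P.J., Szymanek, R.: MDD propagators with
explanation. Constraints \textbf{16} (2011) 407--429

\bibitem{GM}
Gries, D., Misra, J.: A linear sieve algorithm for finding prime
numbers. Commun. ACM \textbf{21} (1978) 999--1003

\bibitem{NGJM}
Nightingale, P., Gent, I.P., Jefferson, C., Miguel, I.: Short and long
supports for constraint propagation. J. Artif. Intell. Res. \textbf{46}
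(2013) 1--45

\bibitem{PR}
Perez, G., R\'egin, J.-C.: Improving GAC-4 for table and MDD
constraints. In: Proc. CP 2014, 606--621

\bibitem{Pesant}
Pesant, G.: A regular language membership constraint for finite
sequences of variables. In: Proc. CP 2004, 482--495

\bibitem{SVBA}
Shih, A., Van den Broeck, G., Beame, P., Amarilli, A.: Smoothing
structured decomposable circuits. In: Proc. NeurIPS 2019.
arXiv:1906.00311

\bibitem{REPORT}
Tiedemann, P., Andersen, H.R., Pagh, R.: A generic global constraint
based on MDDs. arXiv:cs/0611141 (2006)

\bibitem{TAP}
Tiedemann, P., Andersen, H.R., Pagh, R.: Generic global constraints
based on MDDs. arXiv:cs/0702170 (2007)

\end{thebibliography}
\end{document}
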